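\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Globally Optimal Learning of Operating Reserve Requirements under Skewed Forecast Errors:\\ A Pr\'ekopa Inequality for Ellipsoids}
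\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operating reserve requirements can be learned by minimizing robust dispatch cost over ellipsoids that cover the forecast error with a prescribed probability. The coverage constraint is not convex in the parameters of the ellipsoid, so it has been unclear whether training finds the cheapest set. This paper proves that, once the center is learned together with the shape, every stationary point of the population problem is a global optimum. The result holds for every log-concave error law, however skewed, in every dimension and at every coverage level. It follows from a strengthening of Pr\'ekopa's inequality: the Minkowski average of two ellipsoids contains an \emph{ellipsoid} whose probability is at least the geometric mean of theirs. A quantitative form of this inequality gives a training procedure that uses polynomially many samples and convex dispatch solves. Its output meets the coverage target, and its cost converges geometrically to at most the optimum for a slightly higher target. Global optimality also holds for symmetric heavy-tailed convex measures. Counterexamples show that, for skewed laws, it can fail if the center is frozen or if the density is only required to be less concave than a Cauchy density.
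\end{abstract}

\section{Introduction}

In robust security-constrained economic dispatch (SCED), each reserve requirement is the worst value of a linear exposure over an uncertainty set. Shen, Chao, Lu and Jaillet~\cite{shen} proposed to train an ellipsoidal set directly on dispatch cost. They eliminate the coverage constraint by a shape-dependent radius and obtain a gradient from the SCED multipliers. They prove that the calibrated set has valid coverage and that their gradient estimator is consistent, and they report a cost reduction of about 4.8\% on the IEEE 118-bus system.

These guarantees leave the economic question open. An operator whose training run has stopped cannot tell whether another ellipsoid with the same coverage is much cheaper. The question matters most for asymmetric errors, since wind output is bounded and its conditional forecast errors are skewed~\cite{pinson}.

The classical source of convexity under a probability constraint is Pr\'ekopa's inequality~\cite{prekopa}. For a log-concave law $P$ and convex sets $K_0,K_1$,
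\[
P\big((1-t)K_0+tK_1\big)\ \ge\ P(K_0)^{1-t}P(K_1)^t .
\]
It does not settle the learning problem, because the Minkowski average of two ellipsoids is rarely an ellipsoid. We show that the average always contains an ellipsoid that satisfies the same bound. Global optimality and polynomial learnability follow.

\subsection{Literature Review}

Four lines of work bear on the result.

\emph{A) Learned Uncertainty Sets.}
Hong et al.~\cite{hong} separate shape learning from size calibration. Wang et al.~\cite{wang} and Chenreddy and Delage~\cite{chenreddy} train the set on decision cost. Chen et al.~\cite{chen} learn polyhedral sets and split the suboptimality into calibration and learning errors. Zhang~\cite{zhang} obtains a convex program for conformal ellipsoids by using a conditional value-at-risk constraint. Here the coverage constraint is kept exact.

\emph{B) The (B)-Theorem.}
Cordero-Erausquin, Fradelizi and Maurey~\cite{cfm} proved that the standard Gaussian measure of $e^{tA}K$ is log-concave in $t$ when $K$ is an origin-symmetric convex set and $A$ is a symmetric matrix. Cordero-Erausquin and Rotem~\cite{cer} extended this to rotation-invariant log-concave measures. Theirs is the closest earlier result. Applied in functional form to the uniform measure on a ball, it gives our interpolation when the law is even and both ellipsoids are centered at the origin.

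\emph{C) Removing Symmetry.}
The (B)-theorem fails without symmetry~\cite{nayar}. For Gaussian measure, Paouris and Pathak~\cite{paouris} and Ammari~\cite{ammari} recover it by maximizing over translations. That device is not available in dispatch. The center enters the cost, so it need not sit where the probability is largest. The interpolation below joins ellipsoids with arbitrary prescribed centers.

\emph{D) Second-Variation Methods.}
We compute a second variation through a Neumann problem, following Kolesnikov and Milman~\cite{km} and, for time-dependent potentials, Cordero-Erausquin and Eskenazis~\cite{cee}. Applying a Poincar\'e-type inequality to the derivatives of the Neumann solution is the idea of~\cite{cfm,cer}. Our trace inequality is proved by the argument of Xia and Xiong~\cite{xia}, with a weight inserted. The passage to heavy tails uses a theorem of Ball~\cite{ball}.

The new ingredient is a differential equation that couples the center and the shape through the law of the error on the boundary of the ellipsoid.

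\subsection{Contribution and Organization}

\paragraph{Main contribution.}
\begin{itemize}
\item \textbf{Inequality and global optimality.} Under any log-concave law, two ellipsoids are joined by a path along which every reserve requirement is convex and coverage is log-concave (Theorem~\ref{thm:path}). Hence the attainable reserve vectors form a convex set, and every stationary point of the profiled objective is globally optimal (Theorem~\ref{thm:global}).

\item \textbf{Learning guarantee.} A trust-region procedure competes with the best ellipsoid using polynomially many samples and convex solves (Theorem~\ref{thm:learn}). It needs neither a smooth density nor unique multipliers.

\item \textbf{Scope.} Global optimality extends to symmetric convex measures with any positive tail index (Theorem~\ref{thm:heavy}). Proposition~\ref{prop:limits} gives two ways in which it fails for skewed laws.
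\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:problem} states the learning problem. Section~\ref{sec:main} constructs the path and derives global optimality. Section~\ref{sec:training} gives the training procedure, and Section~\ref{sec:scope} treats heavy tails and counterexamples. The longer proofs are in the appendices.

\section{Reserve-Learning Problem with a Free Center}
\label{sec:problem}

We use the model of~\cite{shen} with one change: the center of the ellipsoid is trainable. Throughout, $B$ is the closed unit ball of $\R^d$, $\Sph$ is its boundary, and the forecast error $U$ has law $P$.

\subsection{Ellipsoids and the Dispatch Value Function}

For $\theta=(c,L)$ with $c\in\R^d$ and $L$ invertible, the uncertainty set and its support function are
\[
\cU_\theta:=c+LB,\qquad \sigma_\theta(w):=\ip{c}{w}+|L^\top w| .
\]
Parameters carry the norm $\|\theta\|^2=|c|^2+\|L\|_F^2$. Nonzero exposure vectors $w_1,\dots,w_m$ define the reserve vector $r(\theta):=(\sigma_\theta(w_j))_{j\le m}$. The robust dispatch cost is $V(\theta):=C(r(\theta))$, where
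\[
C(r):=\inf\{f(x): x\in\cX,\ a_j(x)+r_j\le b_j,\ j=1,\dots,m\}.
\]

\begin{assumption}[Convex Dispatch]\label{asm:convex}
The set $\cX$ and the functions $f,a_j$ are convex, $f$ is bounded below on $\cX$, and $C$ is lower semicontinuous.
\end{assumption}

This covers linear SCED with or without transfer constraints. The function $C$ is convex and nondecreasing, so $V$ is convex in $\theta$. By a \emph{multiplier} at $r$ we mean a subgradient $\mu\in\partial C(r)$. Multipliers are nonnegative, and under Slater's condition they are the optimal dual solutions of the SCED.

\begin{assumption}[Log-Concave Errors]\label{asm:lc}
$P$ has a density $p=e^{-\psi}$ with $\psi:\R^d\to\R\cup\{+\infty\}$ convex.
\end{assumption}

Examples include Gaussian and skew-normal laws, and products of gamma and beta laws with shape parameters at least one. The class is closed under full-rank linear mixing, convolution and truncation to convex sets.

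\subsection{The Profiled Problem}

For a target $\tau\in(0,1)$, the learning problem is
\begin{equation}\label{eq:problem}
V^*(\tau):=\inf\{V(\theta): P(\cU_\theta)\ge\tau\}.
\end{equation}
As in~\cite{shen}, let $\rho_P(\theta)$ be the least $\rho$ with $P(c+\rho LB)\ge\tau$. Then~\eqref{eq:problem} amounts to minimizing
\[
J_P(\theta):=V(c,\rho_P(\theta)L).
\]
Suppose that $\rho_P$ is differentiable at $\theta$ and that $\mu$ is a multiplier at $r(c,\rho_P(\theta)L)$. The \emph{profiled gradient} is
\begin{equation}\label{eq:grad}
g(\theta;\mu):=\nabla H_\mu(\theta),\qquad
H_\mu(\theta):=\sum_{j}\mu_j\big(\ip{c}{w_j}+\rho_P(\theta)|L^\top w_j|\big).
\end{equation}
Its $L$-component is the envelope term plus the quantile-sensitivity term of~\cite{shen}. Both $J_P$ and $H_\mu$ are unchanged when $L$ is replaced by $sLO$ with $s>0$ and $O$ orthogonal. Stationarity and local minimality therefore mean the same for trace-normalized Cholesky factors.

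\section{Hidden Convexity and Global Optimality}
\label{sec:main}

This section states the interpolation theorem, describes the path behind it, and applies it to $J_P$.

\subsection{A Pr\'ekopa Inequality for Ellipsoids}

\begin{theorem}[Ellipsoidal Interpolation]\label{thm:path}
Under Assumption~\ref{asm:lc}, let $\cU_0=\cU_{\theta_0}$ and $\cU_1$ be ellipsoids of positive probability. There is a Lipschitz path $(\theta_t)_{0\le t\le1}$, starting at $\theta_0$ and with $\cU_{\theta_1}=\cU_1$, that has the following properties.

\emph{(a) Reserves.} The map $t\mapsto\sigma_{\theta_t}(w)$ is convex for every $w\in\R^d$.

\emph{(b) Coverage.} The map $t\mapsto\log P(\cU_{\theta_t})$ is concave.

\emph{(c) Speed.} Suppose that $\Cov(U)\succeq I$ and that both endpoints have probability at least $\tau$ and lie in $RB$, with $R\ge1$. Then the Lipschitz constant is at most $S(R,\tau):=7\sqrt d\,R\,(2R/\tau)^{42}$.

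In particular,
\begin{equation}\label{eq:prekopa}
\boxed{\ \cU_{\theta_t}\subseteq(1-t)\cU_0+t\,\cU_1,\qquad P(\cU_{\theta_t})\ge P(\cU_0)^{1-t}P(\cU_1)^t.\ }
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:path}. For smooth $\psi$ the path solves equation~\eqref{eq:ode} below, and a degree argument shows that a solution joins any two ellipsoids.
\end{proof}

\subsection{The Interpolation Equation}

Suppose that $\psi$ is finite and smooth. Let $\nu_\theta$ be the probability measure on $\Sph$ with density proportional to $e^{-\psi(c+L\xi)}$, and write
\[
\bar\xi:=\int\xi\,d\nu_\theta,\qquad M:=\int\xi\xi^\top d\nu_\theta .
\]
The vector $\bar\xi$ records on which side of the ellipsoid the boundary mass lies. The path is governed by the system
\begin{equation}\label{eq:ode}
\boxed{\ \dot L=LA,\qquad \dot A=\tfrac12\big(|z|^2I+zz^\top\big),\qquad \ddot c=-2LAz,\qquad z:=2(I+M)^{-1}A\bar\xi,\ }
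\end{equation}
in which $A$ is a symmetric matrix. For an even law and $c\equiv0$ we have $z=0$, and~\eqref{eq:ode} gives the path $L_0e^{tA}$ of the (B)-theorem.

The choice of $z$ is explained by the quadratic
\begin{equation}\label{eq:q}
q_y(\xi):=|A\xi|^2-2\ip{y}{A\xi}+\tfrac12|y|^2+\tfrac12\ip{y}{\xi}^2,\qquad y\in\R^d .
\end{equation}
Since $\int q_y\,d\nu_\theta=\tr(A^2M)-2\ip{y}{A\bar\xi}+\frac12y^\top(I+M)y$, the vector $z$ minimizes this integral over $y$. The same quadratic controls the second variation of coverage.

\begin{lemma}[Second Variation]\label{lem:second}
Let $\psi(t,u)$ be smooth and jointly convex. Let $\theta_t=(c_t,L_t)$ be a smooth path with $A=L^{-1}\dot L$ symmetric, and set $Z(t):=\int_{\cU_{\theta_t}}e^{-\psi(t,u)}du$. At each $t$ there are $\omega>0$ and $y\in\R^d$ such that
\[
(\log Z)''\ \le\ \omega\int_\Sph\Big[\ip{\xi}{L^{-1}(\ddot c+\ddot L\xi)}-q_y(\xi)\Big]\,d\nu_{\theta_t}(\xi),
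\]
where $\nu_{\theta_t}$ is formed from $\psi(t,\cdot)$. If $c\equiv0$ and $\psi$ is even in $u$, one can take $y=0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

\begin{proposition}[Convexity along Solutions]\label{prop:ode}
Let $\psi$ be smooth and convex on $\R^d$. Along any solution of~\eqref{eq:ode}, every $\sigma_{\theta_t}(w)$ is convex in $t$ and $\log\int_{\cU_{\theta_t}}e^{-\psi}$ is concave in $t$.
\end{proposition}

\begin{proof}
Since $\ddot L=L(A^2+\dot A)$, equation~\eqref{eq:ode} gives
\begin{equation}\label{eq:acc}
\ip{\xi}{L^{-1}(\ddot c+\ddot L\xi)}=q_z(\xi),\qquad\xi\in\Sph .
\end{equation}
By Lemma~\ref{lem:second} and the minimizing property of $z$, we get $(\log Z)''\le\omega\int(q_z-q_y)\,d\nu_\theta\le0$.

For $w\ne0$, put $\xi=L^\top w/|L^\top w|$ and let $\Pi$ be the orthogonal projection onto $\xi^\perp$. Differentiating twice and using~\eqref{eq:acc},
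\[
\frac{\ddot\sigma_{\theta_t}(w)}{|L^\top w|}
=q_z(\xi)+|A\xi|^2-\ip{\xi}{A\xi}^2
=2\big|\Pi(A\xi-\tfrac12z)\big|^2+\ip{\xi}{A\xi-z}^2\ \ge\ 0 .
\]
The second equality follows by expanding the squares.
\end{proof}

The last identity holds for every $z$. The reserves are thus convex whatever correction is applied, which leaves $z$ free to absorb the skewness of the law.

\subsection{Global Optimality of the Profiled Objective}

\begin{theorem}[No Spurious Stationary Points]\label{thm:global}
Under Assumptions~\ref{asm:convex} and~\ref{asm:lc}, the following hold for every $\tau\in(0,1)$.

\emph{(a) Convexity.} The set $\{r\in\R^m: r\ge r(\theta)\text{ for some $\theta$ with }P(\cU_\theta)\ge\tau\}$ is convex. Moreover, $V^*$ is a convex function of $\log\tau$.

\emph{(b) Local minima.} Every local minimizer of $J_P$ with finite value is a global minimizer.

\emph{(c) Stationary points.} If $g(\theta;\mu)=0$ for some multiplier $\mu$, then $J_P(\theta)=V^*(\tau)$.

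\emph{(d) Gradient bound.} Suppose that $\Cov(U)\succeq I$, $\rho_P(\theta)=1$ and $\cU_\theta\subseteq RB$ with $R\ge1$. Whenever $g(\theta;\mu)$ is defined, every $\cU_{\theta'}\subseteq RB$ with $P(\cU_{\theta'})\ge\tau$ satisfies
\[
J_P(\theta)-V(\theta')\le S(R,\tau)\,\|g(\theta;\mu)\| .
\]
\end{theorem}

\begin{proof}
Part (a) follows from~\eqref{eq:prekopa}, because $C$ is convex and nondecreasing.

For the other parts, rescale $L$ so that $\rho_P(\theta)=1$. Take any $\theta'$ with $P(\cU_{\theta'})\ge\tau$. Let $\theta_t$ be the path of Theorem~\ref{thm:path} from $\theta$ to $\cU_{\theta'}$, with Lipschitz constant $S$. Along it, $\rho_P(\theta_t)\le1$ and $r(\theta_t)\le(1-t)r(\theta)+t\,r(\theta')$. Hence
\[
J_P(\theta_t)\le V(\theta_t)\le(1-t)J_P(\theta)+tV(\theta'),
\]
which proves (b). Since $\mu\ge0$, the same two facts give
\[
-tS\|g(\theta;\mu)\|-o(t)\ \le\ H_\mu(\theta_t)-H_\mu(\theta)\ \le\ t\,\ip{\mu}{r(\theta')-r(\theta)}.
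\]
Let $t\downarrow0$ and use $\mu\in\partial C(r(\theta))$ to obtain
\begin{equation}\label{eq:prices}
J_P(\theta)-V(\theta')\ \le\ \ip{\mu}{r(\theta)-r(\theta')}\ \le\ S\|g(\theta;\mu)\| .
\end{equation}
This proves (c) and (d).
\end{proof}

\section{Training Procedure}
\label{sec:training}

The speed bound in Theorem~\ref{thm:path} makes the optimum learnable when $P$ is seen only through independent samples. Algorithm~\ref{alg:main} smooths coverage by adding Gaussian noise to the data, an operation that preserves log-concavity. Each iteration estimates a linear model of coverage and then solves one convex program. That program is the SCED with $(c,L)$ as additional variables.

\begin{algorithm}[ht]
\caption{Trust-Region Training of the Center and Shape}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Initial $\theta^0$, target $\tau$, margin $\gamma$, bandwidth $\varepsilon$, radii $\eta$ and $R$, batch size $n$, iterations $K$
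\FOR{$k=0,\dots,K-1$}
\STATE \textit{// Phase A: Coverage model at $\theta^k=(c,L)$}
\STATE Draw fresh $U_i\sim P$ and $G_i\sim N(0,I)$, and set $\xi_i=L^{-1}(U_i+\varepsilon G_i-c)$ for $i\le n$
\STATE $\hat F\leftarrow\frac1n\sum_i\mathbf 1\{|\xi_i|\le1\}$
\STATE $\hat D\leftarrow\frac1n\sum_i\mathbf 1\{|\xi_i|\le1\}\,\big(-G_i/\varepsilon,\ L^{-\top}-G_i\xi_i^\top/\varepsilon\big)$
\STATE \textit{// Phase B: Convex dispatch solve}
\STATE Let $\theta^{k+1}$ minimize $V(\theta)$ subject to $\|\theta-\theta^k\|\le\eta$, $\ \cU_\theta\subseteq RB$, $\ \hat F+\ip{\hat D}{\theta-\theta^k}\ge\tau+2\gamma$
\ENDFOR
\ENSURE $\theta^K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial Learning]\label{thm:learn}
Under Assumptions~\ref{asm:convex} and~\ref{asm:lc}, suppose that $\Cov(U)\succeq I$ and $\E|U|^2\le R_0^2$. Let $0<\delta<\min(\tau,1-\tau)$ and $\beta,\chi\in(0,1)$. Assume that the initial set satisfies $\cU_{\theta^0}\subseteq R_0B$, $P(\cU_{\theta^0})\ge\tau+\delta$ and $V(\theta^0)<\infty$. The parameter choice~\eqref{eq:params} has
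\[
K\le\mathrm{poly}(d,R_0,1/\delta)\,\lceil\log(1/\chi)\rceil,\qquad n\le\mathrm{poly}(d,R_0,1/\delta)\,K/\beta .
\]
With this choice, and with probability at least $1-\beta$, every iterate satisfies $P(\cU_{\theta^k})\ge\tau$ and
\[
V(\theta^K)-V^*(\tau+\delta)\ \le\ \chi\,\big(V(\theta^0)-V^*(\tau+\delta)\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:learn}. At every iteration, the trust region contains a fixed fraction of the path to a near-optimal ellipsoid.
\end{proof}

The moment conditions are a normalization, and they hold with $R_0=O(\sqrt d)$ after approximate centering and whitening. The benchmark $V^*$ ranges over all ellipsoids. The sample size does not depend on the network, the offer prices or the number of constraints. The algorithm never integrates~\eqref{eq:ode}, which is used only in the proof.

\section{Heavy Tails and Counterexamples}
\label{sec:scope}

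Wind errors can have tails as heavy as those of a Cauchy law~\cite{hodge}. A natural wider class consists of Borell's convex measures~\cite{borell} with densities
\begin{equation}\label{eq:borell}
p=W^{-(d+\alpha)},\qquad W:\R^d\to(0,\infty]\text{ convex},\quad\alpha>0 .
\end{equation}
This class contains every log-concave law and the Student law with $\alpha$ degrees of freedom. The Cauchy law corresponds to $\alpha=1$. For symmetric members of the class, the centered model of~\cite{shen} needs no modification.

\begin{theorem}[Symmetric Heavy Tails]\label{thm:heavy}
Let $p$ have the form~\eqref{eq:borell} with $W$ even. For invertible $L$ and positive definite $D$, set $L_t=L((1-t)I+tD)$. Then $t\mapsto P(L_tB)^{-1/\alpha}$ is convex on $[0,1]$. Consequently, under Assumption~\ref{asm:convex}, parts (b) and (c) of Theorem~\ref{thm:global} hold for the problem with $c=0$ fixed.
\end{theorem}

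For skewed laws, the free center and the concavity assumption both matter.

\begin{proposition}[Spurious Stationary Points]\label{prop:limits}
Fix $\tau\in(0,1)$. In each of the following settings there are a law and a linear dispatch model for which the profiled gradient vanishes at a point that is not a minimizer.

\emph{(a) Frozen center.} The center is fixed at $0$, the law is log-concave, and $d$ is large. For some $\tau$, the law can be taken to have mean zero.

\emph{(b) Beyond Cauchy.} The center is free, $d\ge6$, and the law has the form~\eqref{eq:borell} with any prescribed $\alpha\in(0,1)$.
\end{proposition}

Both results are proved in Appendix~\ref{app:scope}.

\section{Discussion}

\subsection{Practical and Computational Implications}

Freeing the center adds only $d$ parameters. Under log-concave errors, it ensures that all stationary points of $J_P$ have the same cost, so initialization cannot trap training at a worse one. Inequality~\eqref{eq:prices} also has a market reading. At a stationary point, the learned reserve vector is the cheapest attainable one when valued at the shadow prices that it induces.

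\subsection{Limitations and Extensions}

\textbf{Skewness with Heavy Tails.} Global optimality for skewed laws of the form~\eqref{eq:borell} with $1\le\alpha<\infty$ remains open. The second derivative in our counterexample changes sign exactly at $\alpha=1$, which suggests that the Cauchy class is the threshold.

\textbf{Unbiased Forecasts.} The mean-zero example in Proposition~\ref{prop:limits}(a) does not allow $\tau$ to be prescribed. Whether a frozen center is harmless for mean-zero laws at high coverage is not settled.

\textbf{Constants and Statistical Scope.} The polynomials in Theorem~\ref{thm:learn} have high degree, so~\eqref{eq:params} is not a practical tuning rule. The theorem assumes independent samples. We make no claim about the fixed-bandwidth kernel objective or the contextual encoder of~\cite{shen}.

\section{Conclusion}

Pr\'ekopa's inequality can be realized within the class of ellipsoids, for every log-concave law and with no symmetry. As a result, ellipsoidal reserve learning with a free center is a convex problem in the reserve vector, its stationary points are global optima, and it can be solved from polynomially many samples up to an arbitrarily small coverage margin.

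\appendix

\section{Proof of the Second-Variation Bound}
\label{app:second}

For a smooth convex $\psi$ on $B$, write $p=e^{-\psi}$ and $\cL=\Delta-\ip{\nabla\psi}{\nabla}$. Integrals over $B$ and $\Sph$ are taken against volume and surface measure. We use the standard fact that, for smooth data with $\int_Bh_0\,p=\int_\Sph h\,p$, the problem $\cL\phi=h_0$ in $B$, $\ip{\nabla\phi}{\xi}=h$ on $\Sph$, has a solution that is smooth up to the boundary and unique up to a constant.

\begin{lemma}[Trace Inequality]\label{lem:trace}
If $h$ is smooth on $B$ and $\int_\Sph h\,p=0$, then $\int_\Sph h^2p\le\int_B|\nabla h|^2p$.
\end{lemma}

\begin{proof}
Solve $\cL\phi=0$ with $\ip{\nabla\phi}{\xi}=h$ on $\Sph$. Bochner's formula gives
\[
\cL\big(\tfrac12|\nabla\phi|^2\big)=\|\nabla^2\phi\|_F^2+\ip{\nabla^2\psi\,\nabla\phi}{\nabla\phi}\ge0 .
\]
Multiply by $\frac12(1-|\xi|^2)p$ and integrate by parts:
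\[
0\le\int_B\ip{\xi}{\nabla^2\phi\,\nabla\phi}\,p
=\int_B\Big(\big\langle\nabla\phi,\nabla\ip{\xi}{\nabla\phi}\big\rangle-|\nabla\phi|^2\Big)p
=\int_\Sph h^2p-\int_B|\nabla\phi|^2p .
\]
Therefore $\int_\Sph h^2p=\int_B\ip{\nabla\phi}{\nabla h}p\le\big(\int_\Sph h^2p\big)^{1/2}\big(\int_B|\nabla h|^2p\big)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
After an affine change of variables, we may take $t=0$, $c_0=0$ and $L_0=I$. Form $p$ and $\cL$ from $\psi(0,\cdot)$. All time derivatives below are evaluated at $0$.

\textbf{Step 1 (Reparameterization).}
Choose the constant $k$ for which the problem
\[
\cL\phi=\partial_t\psi+k\ \text{ in }B,\qquad\ip{\nabla\phi}{\xi}=\ip{\dot c+A\xi}{\xi}\ \text{ on }\Sph
\]
is solvable. Set $X=\nabla\phi$ and $Y=X-\dot c-A\xi$. The field $Y$ is tangent to $\Sph$, so its flow $\Phi_t$ consists of diffeomorphisms of $B$. Thus $T_t=c_t+L_t\Phi_t$ maps $B$ onto $\cU_{\theta_t}$. Its velocity is $X$, and its acceleration is $N=\ddot c+\ddot L\xi+2AY+\ddot\Phi$. On $\Sph$, differentiating $|\Phi_t|^2=1$ twice gives $\ip{\xi}{\ddot\Phi}=-|Y|^2$. Hence
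\begin{equation}\label{eq:normal}
\ip{\xi}{N}=\ip{\xi}{\ddot c+\ddot L\xi}+2\ip{Y}{A\xi}-|Y|^2\qquad\text{on }\Sph .
\end{equation}

\textbf{Step 2 (Differentiation).}
We have $Z(t)=\int_Be^{\ell_t}$ with $\ell_t=\log\det\nabla T_t-\psi(t,T_t)$. The first derivative $\dot\ell=\cL\phi-\partial_t\psi=k$ is constant on $B$, so $Z\,(\log Z)''=\int_B\ddot\ell\,p$. The second derivative is
\[
\ddot\ell=\dv N-\ip{\nabla\psi}{N}-\tr\big((\nabla X)^2\big)-\nabla^2_{t,u}\psi\big[(1,X),(1,X)\big].
\]
Since $\nabla X$ is symmetric and $\psi$ is jointly convex, the divergence theorem gives
\begin{equation}\label{eq:reilly}
Z\,(\log Z)''\le\int_\Sph\ip{\xi}{N}\,p-\int_B\|\nabla X\|_F^2\,p .
\end{equation}

\textbf{Step 3 (Reduction to the boundary).}
Let $y=\int X\,d\nu_{\theta_0}-\dot c$. Applying Lemma~\ref{lem:trace} to each coordinate of $X-\dot c-y=Y+A\xi-y$ yields
\[
\int_B\|\nabla X\|_F^2\,p\ge\int_\Sph|Y+A\xi-y|^2p .
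\]
Because $Y\perp\xi$ on $\Sph$, we have there
\begin{align*}
2\ip{Y}{A\xi}-|Y|^2-|Y+A\xi-y|^2
&=-|A\xi-y|^2+2\ip{Y}{y}-2|Y|^2\\
&\le-|A\xi-y|^2+\tfrac12\big(|y|^2-\ip{y}{\xi}^2\big)=-q_y(\xi).
\end{align*}
Together with~\eqref{eq:normal} and~\eqref{eq:reilly}, this proves the bound with $\omega=Z^{-1}\int_\Sph p$.

If $c\equiv0$ and $\psi$ is even in $u$, the Neumann data are even. Then $X$ is odd and $y=0$.
\end{proof}

\section{Proof of the Interpolation Theorem}
\label{app:path}

A log-concave density on $\R$ with variance at least $1$ is bounded by $1$~\cite[Lemma~5.5]{lv}. Applied to the marginals of a log-concave $P$ with $\Cov(U)\succeq I$, this gives
\begin{equation}\label{eq:width}
P(\cU_\theta)\ge\tau\quad\Longrightarrow\quad|L^\top w|\ge\tau/2\ \text{ for all unit vectors }w .
\end{equation}

\begin{lemma}[A Priori Speed Bound]\label{lem:speed}
Consider a solution of~\eqref{eq:ode} on $[0,1]$ with $\cU_{\theta_t}\subseteq RB$. Suppose that all singular values of $L_t$ are at least $R/\kappa$, where $\kappa\ge2$. Then $\|A_t\|_{\mathrm{op}}\le\kappa^{21}$ and $\|\dot\theta_t\|\le7\sqrt d\,R\kappa^{42}$.
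\end{lemma}

\begin{proof}
Put $\Lambda=2\log\kappa$. For a unit vector $w$, let $\ell(t)=\log|L_t^\top w|$ and $\xi=L_t^\top w/|L_t^\top w|$. Then
\[
\dot\ell=\ip{\xi}{A\xi},\qquad\ddot\ell=\ip{\xi}{\dot A\xi}+2\big(|A\xi|^2-\ip{\xi}{A\xi}^2\big)\ge0 .
\]
The convex function $\ell$ has oscillation at most $\Lambda/2$, so $|\dot\ell(1/2)|\le\Lambda$. As $w$ is arbitrary, $\|A_{1/2}\|_{\mathrm{op}}\le\Lambda$.

For $t\le1/2$, set $s(t)=\int_t^{1/2}|z|^2$. Since $\frac12|z|^2I\preceq\dot A\preceq|z|^2I$,
\[
-(\Lambda+s(t))I\ \preceq\ A_t\ \preceq\ \big(\Lambda-\tfrac12s(t)\big)I .
\]
The upper bound gives $-\Lambda/2\le\ell(1/2)-\ell(0)\le\Lambda/2-\frac12\int_0^{1/2}s$, so $\int_0^{1/2}s\le2\Lambda$. The definition of $z$ gives $|z|\le2\|A\|_{\mathrm{op}}$, so $-\dot s\le4(\Lambda+s)^2$. Dividing by $\Lambda+s$ and integrating,
\[
\log\frac{\Lambda+s(0)}{\Lambda}\le4\int_0^{1/2}(\Lambda+s)\le10\Lambda .
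\]
Hence $\|A_t\|_{\mathrm{op}}\le\Lambda e^{10\Lambda}\le\kappa^{21}$ for $t\le1/2$. The system is invariant under $(t,A)\mapsto(1-t,-A)$, so the same bound holds for $t\ge1/2$.

Finally, $\|\dot L\|_F\le\sqrt d\,R\kappa^{21}$ and $|\dot c|\le|c_1-c_0|+\sup|\ddot c|\le2R+4R\kappa^{42}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Parts (a) and (b) are invariant under rescaling, so we may assume the hypotheses of (c) for some $R$ and $\tau$. In Steps 1--3, $\psi$ is finite and smooth.

\textbf{Step 1 (Shooting map).}
For $\lambda\in[0,1]$, consider~\eqref{eq:ode} with potential $\lambda\psi$, started at $\theta_0$ with $\dot c(0)=v$ and $A(0)=A_0$. The right side is smooth in $\lambda$ and in the state $(c,\dot c,L,A)$, for invertible $L$. So the set $\mathcal O$ of triples $(\lambda,v,A_0)$ whose solution exists on $[0,1]$ is relatively open. On $\mathcal O$, define the continuous map
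\[
\mathcal E_\lambda(v,A_0)=\Big(c(1)-c_0,\ \tfrac12\log\big(L_0^{-1}L(1)L(1)^\top L_0^{-\top}\big)\Big).
\]
Its value is a pair consisting of a vector and a symmetric matrix, and such pairs correspond bijectively to terminal ellipsoids. Let $e_*$ be the pair corresponding to $\cU_1$.

For $\lambda=0$, the measure $\nu_\theta$ is uniform, so $z=0$. Then $c(t)=c_0+tv$ and $L(t)=L_0e^{tA_0}$. Thus $\mathcal E_0$ is defined everywhere and is the identity.

\textbf{Step 2 (Compactness).}
Take any solution with $\mathcal E_\lambda(v,A_0)=e_*$. By Proposition~\ref{prop:ode}, its ellipsoids lie in $RB$, and their mass under $e^{-\lambda\psi}$ is at least the smaller endpoint mass. Since $\psi$ is bounded on $RB$, their volumes are bounded below uniformly in $\lambda$. So are the singular values of $L(t)$, because none exceeds $R$.

By Lemma~\ref{lem:speed}, all such solutions remain in one compact subset of the state space. By the Arzel\`a--Ascoli theorem, any sequence of them has a subsequence converging to another such solution. Hence $\{(\lambda,v,A_0)\in\mathcal O:\mathcal E_\lambda(v,A_0)=e_*\}$ is compact.

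\textbf{Step 3 (Existence).}
For a continuous map on a relatively open subset of $[0,1]\times\R^N$, the Brouwer degree of its slices at a point with compact preimage does not depend on the slice~\cite{deimling}. The degree of $\mathcal E_0$ at $e_*$ is $1$, so $\mathcal E_1$ attains $e_*$. The resulting path satisfies (a) and (b) by Proposition~\ref{prop:ode}. Its coverage is at least $\tau$ throughout, so~\eqref{eq:width} and Lemma~\ref{lem:speed} with $\kappa=2R/\tau$ give (c).

\textbf{Step 4 (General laws).}
Let $P_k=P*N(0,I/k)$. These laws have smooth positive log-concave densities and covariance at least $I$, and they converge to $P$ in total variation. The two endpoints therefore have $P_k$-probability at least $\tau_k$, with $\tau_k\to\tau$. The paths for $P_k$ are $S(R,\tau_k)$-Lipschitz and have singular values at least $\tau_k/2$. A subsequence converges uniformly to an $S(R,\tau)$-Lipschitz path of nondegenerate ellipsoids with the required endpoints. Support functions converge at each $t$. So do probabilities, because $P$ has a density. Properties (a) and (b) pass to the limit.
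\end{proof}

\section{Proof of the Learning Guarantee}
\label{app:learn}

\begin{lemma}[Translations]\label{lem:tv}
There is a universal $C_0\ge1$ such that $\TV(U,U+v)\le C_0d\,|v|$ whenever $U$ is log-concave with $\Cov(U)\succeq I$.
\end{lemma}

\begin{proof}
Whitening does not lengthen $v$, so assume that $U$ is isotropic. By~\cite[Theorem~5.14]{lv}, there is a universal $C_1$ with $p(y)\ge e^{-C_1d}\sup p$ for $|y|\le1/9$. For such $y$ and $s\in(0,1)$, log-concavity gives $p((1-s)u+sy)\ge e^{-C_1ds}p(u)$. So $p$ is at least $(1-s)^de^{-C_1ds}$ times the density of $(1-s)U+sy$, and
\[
\TV\big(U,(1-s)U+sy\big)\le(C_1+1)ds .
\]
Comparing with the case $y=0$ and rescaling gives $\TV(U,U+\frac{s}{1-s}y)\le2(C_1+1)ds$. Every $v\neq0$ equals $\frac s{1-s}y$ for some $|y|=1/9$ and $s\le9|v|$.
\end{proof}

The parameters of Algorithm~\ref{alg:main} are
\begin{equation}\label{eq:params}
\begin{gathered}
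\gamma=\frac\delta6,\qquad\varepsilon=\frac{\gamma}{C_0d^{3/2}},\qquad R=\frac{49dR_0^2}{\gamma\varepsilon},\qquad H=\frac{48d}{\tau^2}+\frac{6d}{\varepsilon^2},\qquad S=S(R,\tau),\\
\eta=\frac{\gamma}{4HS},\qquad K=\Big\lceil\frac S\eta\log\frac1\chi\Big\rceil,\qquad n=\Big\lceil\frac{K}{\beta\eta^4}\Big\rceil .
\end{gathered}
\end{equation}
Since $\tau>\delta$, they obey the polynomial bounds in Theorem~\ref{thm:learn}.

\begin{lemma}[Truncation]\label{lem:trunc}
In the setting of Theorem~\ref{thm:learn}, every ellipsoid $\cU$ with $P(\cU)\ge\tau+6\gamma$ contains an ellipsoid $\cU'\subseteq RB$ with $P(\cU')\ge\tau+4\gamma$.
\end{lemma}

\begin{proof}
Set $a=R_0/\sqrt\gamma$, $h=\varepsilon/(2d)$ and $T=\{u\in aB:u+hB\subseteq\cU\}$. For a vector $v$, let $E=\cU-[0,\infty)v$. Then $E-v\subseteq E$, and convexity gives $\cU\setminus(\cU-v)\subseteq E\setminus(E-v)$. By Lemma~\ref{lem:tv}, $P(\cU\setminus(\cU-v))\le C_0d|v|$. Apply this to the $2d$ vectors $\pm\sqrt d\,he_i$, whose convex hull contains $hB$. Together with $\Prob(|U|>a)\le\gamma$, this yields $P(T)\ge P(\cU)-2\gamma$.

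Write $\cU=\{Q\le0\}$ for a convex quadratic $Q$, scaled so that $\min_{2aB}Q=Q(u_*)=-1$. Let $\lambda=h/(3a)\le1$. For $u\in T$, the point $u+\lambda(u-u_*)$ lies in $\cU$, so convexity gives $Q(u)\le-\lambda/(1+\lambda)\le-\lambda/2$. Fix $u_0\in T$ and define
\[
\cU'=\Big\{u:\ Q(u)+\frac{\lambda}{8a^2}|u-u_0|^2\le0\Big\}.
\]
Then $T\subseteq\cU'\subseteq\cU$. Since $Q(u_0)\le0$ and $Q\ge-1$ on $u_0+aB$, convexity gives $Q(u)\ge-|u-u_0|/a$ whenever $|u-u_0|\ge a$. So every $u\in\cU'$ has $|u|\le a+8a/\lambda\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $F(\theta)=\Prob(U+\varepsilon G\in\cU_\theta)$, with $G\sim N(0,I)$ independent of $U$. The law of $U+\varepsilon G$ is log-concave with covariance at least $I$. By Lemma~\ref{lem:tv}, $|F(\theta)-P(\cU_\theta)|\le\gamma$ for all $\theta$. Put $\tau_1=\tau+2\gamma$ and $e=H\eta^2\le\gamma$. We prove by induction that
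\begin{equation}\label{eq:induct}
F(\theta^k)\ge\tau_1-e .
\end{equation}
This holds for $k=0$, and it implies $P(\cU_{\theta^k})\ge\tau$.

\textbf{Step 1 (Smoothness).}
By~\eqref{eq:width}, \eqref{eq:induct} and $\eta\le\tau/4$, we have $\|L^{-1}\|_{\mathrm{op}}\le4/\tau$ throughout the trust region. Given $U$, the vector $\xi=L^{-1}(U+\varepsilon G-c)$ has log-density
\[
\ell=\log|\det L|-\frac{|c+L\xi-U|^2}{2\varepsilon^2}+\text{const}.
\]
Its derivatives along a unit direction $(\dot c,\dot L)$, at fixed $\xi$, are
\[
\dot\ell=\tr(L^{-1}\dot L)-\frac{\ip{G}{\dot c+\dot L\xi}}{\varepsilon},\qquad
\ddot\ell=-\tr\big((L^{-1}\dot L)^2\big)-\frac{|\dot c+\dot L\xi|^2}{\varepsilon^2}.
\]
We have $\dot F=\E[\mathbf 1_B(\xi)\dot\ell]$ and $\ddot F=\E[\mathbf 1_B(\xi)(\dot\ell^2+\ddot\ell)]$, and $|\dot c+\dot L\xi|^2\le2$ on $B$. It follows that $|\ddot F|\le H$ and that $\hat D$ is unbiased for $\nabla F(\theta^k)$. Each summand of $\hat D$ has second moment at most $32d/\tau^2+3d/\varepsilon^2\le H$.

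\textbf{Step 2 (Model error).}
Condition on the past. By Chebyshev's inequality, $|\hat F-F(\theta^k)|\le H\eta^2/4$ and $\|\hat D-\nabla F(\theta^k)\|\le H\eta/4$, except with probability at most
\[
\frac{4}{nH^2\eta^4}+\frac{16}{nH\eta^2}\le\frac1{n\eta^4}\le\frac\beta K .
\]
Outside this event, Taylor's theorem shows that the linear model differs from $F$ by at most $e$ on the trust region. Every feasible point of Phase~B then satisfies~\eqref{eq:induct}.

\textbf{Step 3 (Progress).}
Take any $\theta'$ with $P(\cU_{\theta'})\ge\tau+\delta$. Lemma~\ref{lem:trunc} gives an ellipsoid in $RB$ with cost at most $V(\theta')$ and with $F\ge\tau_1+\gamma$. Join $\theta^k$ to it by Theorem~\ref{thm:path}, applied to the law of $U+\varepsilon G$. Let $\tilde\theta$ be the point of this path at time $t=\eta/S$. Then $\|\tilde\theta-\theta^k\|\le\eta$ and $\cU_{\tilde\theta}\subseteq RB$. With $x=\tau_1-e\ge\gamma$,
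\[
F(\tilde\theta)\ge x^{1-t}(x+\gamma)^t\ge x+tx\log(1+\gamma/x)\ge x+t\gamma/2=\tau_1+e .
\]
So $\tilde\theta$ is feasible in Phase~B. A minimizer exists by lower semicontinuity, and
\[
V(\theta^{k+1})\le V(\tilde\theta)\le(1-t)V(\theta^k)+tV(\theta').
\]
Take the infimum over $\theta'$, iterate, and use $(1-t)^K\le\chi$. A union bound over the $K$ iterations completes the proof.
\end{proof}

\section{Proofs for Heavy Tails and Counterexamples}
\label{app:scope}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
A linear change of variables reduces to $L=I$. The claim concerns $\int_{L_tB}W^{-(d+\alpha)}$ and does not depend on normalization. Note that $W\ge W(0)>0$. Moreau envelopes followed by even mollification give smooth even convex functions, bounded below by $W(0)$, that converge to $W$ almost everywhere. By dominated convergence, we may assume that $W$ is finite and smooth.

For $s_0,s_1>0$ and $s=s_0+s_1$, define
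\[
\Xi(s_0,s_1)=\int_{(s_0I+s_1D)B}e^{-sW(u/s)}\,du,
\]
and set $\Xi=0$ elsewhere. The potential $sW(u/s)$ is jointly convex and even in $u$. Along a segment in $(s_0,s_1)$, the matrix $s_0I+s_1D$ has zero acceleration and commutes with its symmetric velocity. The even case of Lemma~\ref{lem:second} applies, and $q_0\ge0$, so $\Xi$ is log-concave.

Ball's theorem~\cite{ball} (see~\cite[Section~2.5]{bgvv} for all $\alpha>0$) states that, if $h$ is log-concave and integrable with $h(0)>0$, then $x\mapsto\big(\int_0^\infty h(sx)s^{\alpha-1}ds\big)^{-1/\alpha}$ is convex. Apply it to $h=\Xi(\cdot+(\epsilon,\epsilon))$ and let $\epsilon\downarrow0$. The limit is justified by $\Xi\le\mathrm{const}\cdot s^de^{-sW(0)}$. The convexity claim follows because
\[
\int_0^\infty\Xi\big(s(1-t),st\big)s^{\alpha-1}ds=\Gamma(d+\alpha)\int_{L_tB}W^{-(d+\alpha)} .
\]

Every centered ellipsoid equals $LDB$ for some positive definite $D$. The path $L_t$ is Lipschitz, its support functions are convex in $t$, and its coverage is at least the smaller endpoint coverage. The proof of Theorem~\ref{thm:global}(b),(c) uses nothing else.
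\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In both examples, reserves are bought at positive prices $\mu_j$, so that $C(r)=\ip{\mu}{r}$ near the point considered. We find a point $\theta$ with $P(\cU_\theta)=\tau$ and $\nabla V=\nabla\log P(\cU_\theta)$, where the density is smooth and positive near $\cU_\theta$. Differentiating the identity $P(c+\rho_PLB)=\tau$ then shows that the profiled gradient vanishes. We also find a curve through $\theta$ along which $V$ is constant, $(\log P)'=0$ at $\theta$, and $(\log P)''>0$ at $\theta$. Nearby points of the curve have $\rho_P<1$, and hence smaller $J_P$.

\emph{Part (a).}
Let $k=2\sqrt d$, and let $p\propto e^{ku_1}$ on a convex body $\Omega$ containing $B$ in its interior. A suitable dilate $\Omega$ of $B$ gives $P(B)=\tau$. The gradient of $L\mapsto\log P(LB)$ at $I$ is $\tau^{-1}\int_\Sph\xi\xi^\top p$, a positive diagonal matrix. Take its entries as prices, with $w_j=e_j$. Then $\nabla V=\nabla\log P$ at $L=I$.

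Let $\bar u$ and $v$ be the mean and variance of $u_1$ under $P$ conditioned on $B$. Put $b=(1+k\bar u)/(d-1)$ and $L_t=\diag(1+t,1-bt,\dots,1-bt)$. For small $t$,
\[
\log P(L_tB)=\log(1+t)+(d-1)\log(1-bt)+\log\int_Be^{k(1+t)\xi_1}d\xi+\text{const}.
\]
The first derivative at $0$ vanishes. Since $V$ is affine along this line, it is constant. The second derivative is $-1-(d-1)b^2+k^2v$. The conditional density of $y=\sqrt d\,u_1$ is proportional to $e^{2y}(1-y^2/d)_+^{(d-1)/2}$, which converges to $N(2,1)$ with all moments. So the second derivative tends to $3$ as $d\to\infty$.

For the mean-zero claim, take $\Omega=\conv\big(2B\cup\{u_1=-2,\ |(u_2,\dots,u_d)|\le T\}\big)$ and $\tau=P(B)$. The last $d-1$ means vanish by symmetry, and $\E U_1>0$ when $T=0$. As $T\to\infty$, the density of $U_1$ tends to a multiple of $(2-u_1)^{d-1}e^{ku_1}$ on $[-2,2]$. This function is decreasing for large $d$, so the limiting mean is negative. By continuity, some $T$ gives mean zero.

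\emph{Part (b).}
Write $u=(u_1,u')$, and put $n=(d-1)/2>2$ and $k=n+\alpha-1\in(1,n)$. Take $p\propto u_1^{-(d+\alpha)}$ on a convex body in $\{u_1>0\}$. Once the base ellipsoid below is fixed, choose the body to contain it in its interior and to give it probability $\tau$. This is possible because $u_1^{-(d+\alpha)}$ has infinite integral over the half-space.

Fix $s>0$. Positive numbers $(y,\lambda,\zeta)$ are coordinates for the ellipsoids of revolution
\[
|u'|^2\le4\lambda\Big(s+\frac{\zeta\lambda}{y}\Big)(u_1-y)\Big(1-\zeta\,\frac{u_1-y}{y}\Big).
\]
Their support function equals $-y$ at $w=(-1,0)$, and $\lambda-sy$ at each $w=(-s,\pm e_i)$. Integrating over $u'$ shows that their log-probability is, up to a constant,
\[
\Psi=n\log\lambda+n\log(s+\zeta\lambda/y)-(n+\alpha)\log y+\log G(\zeta),\qquad G(\zeta)=\E(1-\zeta T)_+^n .
\]
Here $T$ has density proportional to $x^n(1+x)^{-(2n+1+\alpha)}$ on $x>0$, so
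\[
\E T=\frac{n+1}{k},\qquad\E T^2=\frac{(n+1)(n+2)}{k(k-1)} .
\]
The function $G$ is $C^2$ on $[0,\infty)$, with $G'(0)=-n\E T$ and $G''(0)=n(n-1)\E T^2$.

Take the base point $(1,1,\zeta_0)$, and choose $s$ so that $\Psi_\zeta=0$ there. In the limit $\zeta_0=0$, we have $s=k/(n+1)<1$, $\Psi_\lambda=n$ and $\Psi_y=-(n+\alpha)$. In the direction $(\dot y,\dot\lambda,\dot\zeta)=(n,\ n+\alpha,\ s(n+\alpha))$, the first derivative of $\Psi$ vanishes and the second equals
\[
n^2(n+\alpha)^2\Big(\frac{G''(0)}{G'(0)^2}-1-\frac1{n+\alpha}\Big)
=\frac{2kn^2(n+\alpha)^2}{k-1}\Big(\frac1{k(k+1)}-\frac1{n(n+1)}\Big).
\]
This is positive because $k<n$, that is, because $\alpha<1$. By continuity, for small $\zeta_0>0$ there is still a direction with $\Psi'=0$ and $\Psi''>0$, and the numbers $\mu_1=\Psi_\lambda$ and $\mu_0=-\Psi_y-s\Psi_\lambda$ are positive.

Put the price $\mu_0$ on $(-1,0)$, and divide $\mu_1$ equally among the vectors $(-s,\pm e_i)$. Then $V=\mu_1(\lambda-sy)-\mu_0y$ is linear in the coordinates and has the same differential as $\Psi$ at the base point. It is therefore constant along the line in the direction just found. Finally, $V-\log P$ is invariant under $(c,L)\mapsto(Oc,OLO^\top)$ for signed permutations $O$ of $u'$. Its gradient lies in the fixed subspace of this action, which parameterizes the ellipsoids of revolution. The full gradient therefore vanishes.
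\end{proof}

\end{document}
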